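# The AIM Algorithm Is as Tractable as Monte Carlo EM

Claude

*Autonomous unpublished manuscript*

## Abstract

The adaptive imputation and maximization (AIM) algorithm learns from coarse data without assumptions on the coarsening mechanism. Its imputation step optimizes over distributions on the whole state space, and Jaeger (2022) conjectured that AIM, unlike EM, has no shortcut to the sufficient statistics of this step. In this paper we determine the complexity of the step. Exact computation is #P-hard, even for independent fair coins. Approximate computation, however, reduces in polynomial time to the sampling step of Monte Carlo EM, for every model on every sample space. The reduction simulates complete cases from the current model and matches them greedily, without replacement, to the records. With $n$ imputations for $M$ distinct records, the Kullback-Leibler error is at most $M/(2n)$, whatever the dimension and however improbable the records. This bound is tight up to a constant. We also show that the size of the state space does not enter the sample complexity when each record has at most $k$ observed values. The AIM objective then converges uniformly over all Bayesian networks with conditional probabilities at least $b$, from a number of records polynomial in $b^{-k}$ and independent of the numbers of variables and parameters.

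**Keywords:** coarse data, missing not at random, expectation maximization, matching, Bayesian networks

## 1. Introduction

### 1.1 Learning from Coarse Data in Large Spaces

A coarse observation reports a subset of the state space $W$ that contains the true data point. Missing values, censored measurements and ambiguous labels all have this form. The standard tool for such data is the EM algorithm (Dempster et al., 1977), whose justification requires the data to be coarsened at random (Heitjan and Rubin, 1991). If this assumption fails, EM can converge to parameters that the observed data refute.

The AIM algorithm (Jaeger, 2006, 2022) works instead with the likelihood profiled over all coarsening mechanisms. It keeps the M step of EM. In place of the E step it has an *adaptive imputation* (AI) step, which completes the data so that their distribution is as close as possible to the current model.

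The two steps appear very different computationally. The E step treats each record separately, and is tractable whenever inference in the model is. The AI step couples all records in one optimization over $W$, which is exponentially large for a Bayesian network and infinite for continuous data. Jaeger (2022, Sections 7.2.6 and 8) identifies this as the fundamental advantage of EM. He asks whether AIM can also obtain its sufficient statistics without constructing the completion over $W$, and conjectures that it cannot.

We read this informal question as one of complexity: *is the AI step tractable whenever the E step is?* The answer is no for exact computation, under the usual complexity assumptions. It is yes, with no condition on the model, for any inverse polynomial accuracy.

### 1.2 Computing Completions: a Brief Survey

The existing implementations of AIM either enumerate a grid over $W$ or perform a local search among sparse completions (Jaeger, 2022). The first is exponential in the dimension, and the second has no approximation guarantee. Related compatibility and projection problems have been solved by linear or convex programming over an explicitly listed outcome space (Galichon and Henry, 2011; Kaido and Molinari, 2024; Baaj and Marquis, 2026).

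The AI step is an instance of the market equilibrium program of Eisenberg and Gale (1959), and of the lexicographically optimal base problem of Fujishige (1980). Combinatorial algorithms for the latter need exact probabilities of unions of records, which are #P-hard to compute. Gao and Kroer (2023) treat markets with a continuum of items by stochastic optimization. Li and Henry (2022) test incomplete models by optimal transport between the data and simulated latent variables. Both methods draw from the unconditioned distribution, so in our setting they would need about $1/P(U)$ draws to hit a record $U$ once. This number can be exponential in the number of variables.

Our construction uses the union sampler of Karp et al. (1989). Ordering proposals by a Poisson process is a device from channel simulation (Li and El Gamal, 2018), and a connection between greedy selection in random order and the density decomposition of a matroid is exploited by Soto (2013). We are not aware of an earlier bound on the AI step of the kind proved here.

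On the statistical side, the consistency theorem of Jaeger (2022) is asymptotic and concerns a fixed finite $W$. Recent high-dimensional results treat particular estimation problems under restricted mechanisms (Verchand et al., 2026). Our sample bound allows any mechanism that reveals at most $k$ values. It builds on the decision list compression theorem of Lovett et al. (2021).

### 1.3 Imputation with and without Replacement

Hot-deck imputation fills in a record from a compatible complete case, called a donor. Suppose the donors are an endless stream of simulations from the current model. If each record takes the first donors compatible with it, regardless of the other records, the result is the E step of Monte Carlo EM (Wei and Tanner, 1990). Now allow each donor to be used only once, and let records exchange donors to make room for new arrivals. Our main theorem says that this procedure performs the AI step, with an error that depends only on the number of imputations per distinct record.

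Section 2 describes the optimal completion on a general sample space. Section 3 presents the procedure and its error bound. Section 4 reduces the AI step to the E step and proves that exact computation is hard. Section 5 gives the sample bound.

## 2. Likelihood and Completions

Let $W$ be a measurable space and $P$ a distribution on it, usually the current model $P_\theta$. A data set consists of $N$ measurable subsets of $W$, called records. Let $U_1,\dots,U_M$ be the distinct records, with empirical probabilities $m=(m_1,\dots,m_M)$. We write

$$p_i=P(U_i),\qquad \mu_i=P(\,\cdot\mid U_i),$$

and assume $p_i>0$, since otherwise the likelihood is zero. On a continuous space this covers censored, binned and missing values as they are. An exactly reported real value must be read as an interval of its rounding precision.

Logarithms are natural, $KL$ is the Kullback-Leibler divergence, and $TV$ is the total variation distance. The measure with density $g$ with respect to $P$ is written $gP$.

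**Definition 1**

**a.** *A* completion *is a tuple $c=(c_1,\dots,c_M)$ of distributions with $c_i(U_i)=1$. We put $P_c=\sum_i m_ic_i$ and*
$$D=D(m,P)=\inf_c KL(P_c,P).$$

**b.** *A* mechanism *is a tuple $\lambda$ of measurable functions $\lambda_i\ge0$ such that $\lambda_i$ vanishes outside $U_i$ and $\sum_i\lambda_i\le1$. We put $v_i(\lambda)=\int\lambda_i\,dP$.*

Here $\lambda_i(x)$ is the probability that $x$ is reported as $U_i$. The assumption-free log-likelihood is

$$LL_{sat}(P)=N\max_\lambda\sum_i m_i\log v_i(\lambda). \tag{1}$$

**Lemma 2** *The maximum in (1) is attained. For a maximizer $\lambda^*$ define*
$$a_i=\frac{m_i}{v_i(\lambda^*)},\qquad c_i^*=\frac{\lambda_i^*P}{v_i(\lambda^*)},\qquad q(x)=\max_i a_i1_{U_i}(x),\qquad Q=P_{c^*}.$$

**a.** *$Q=qP$. For $P$-almost all $x\in\bigcup_iU_i$, we have $\sum_i\lambda_i^*(x)=1$, and $\lambda_i^*(x)>0$ implies $q(x)=a_i$.*

**b.** *$D=KL(Q,P)=\sum_im_i\log a_i$, and every completion satisfies $KL(P_c,Q)\le KL(P_c,P)-D$.*

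**c.** *$m_i/p_i\le a_i\le1/p_i$.*

The lemma is essentially known. Parts a and c are equilibrium properties (Eisenberg and Gale, 1959; Gao and Kroer, 2023). Part b combines Theorem 3 of Jaeger (2022) with the Pythagorean inequality of Csiszár (1975). Appendix A contains a short proof, followed by the proofs of all later results.

By part b, $LL_{sat}(P)/N=\sum_im_i\log m_i-D$, and $Q$ is the unique optimal completed distribution. The AI step computes $Q$. The M step then minimizes $KL(Q,P_{\theta'})$ over $\theta'$, for which it needs only the expectations of the sufficient statistics under $Q$.

**Example 1** *(Jaeger, 2022) Let $W=\{ff,ft,tf,tt\}$ and $P=(0.4,0.1,0.4,0.1)$. The records $\{tf,tt\},\{tt\},\{ft\},\{ff\}$ have weights $0.45,0.05,0.1,0.4$. Then $Q=P$, so the AI step gives $tt$ probability $0.1$. The E step gives it probability $0.14$.*

## 3. The Matching Procedure

Let $n$ be a multiple of $N$, and give $U_i$ the *capacity* $n_i=nm_i$. A *donor* is a pair $z=(x,t)$. The arrival times $t$ form a Poisson process of rate 1, and the values $x$ are independent draws from $P$. A set of donors is *matchable* if each member can be assigned to a record containing its value without exceeding any capacity.

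> **MATCH**$(P,m,n)$
>
> 1. Set $B:=\emptyset$.
> 2. Take the next donor $z$. If $B\cup\{z\}$ is matchable, add $z$ to $B$.
> 3. Repeat step 2 until $|B|=n$.
> 4. Return $B$ and an assignment of its donors to the records.
>
> *Algorithm 1: The matching procedure*

The procedure stops almost surely, and $U_i$ then has exactly $n_i$ donors. Let $\bar c_i$ be the expectation of the empirical distribution of their values. Then $\bar c$ is a completion. The arrival times provide an estimate of $D$, and hence of the likelihood:

$$\hat D=1+\frac1n\sum_{(x,t)\in B}\log\frac tn .$$

**Theorem 3** *The following hold for all $W$, $P$ and $U_1,\dots,U_M$.*

**A.** *The completion $\bar c$ satisfies*
$$KL(P_{\bar c},Q)\;\le\;KL(P_{\bar c},P)-D\;\le\;\frac{M}{2n}.$$

**B.** *The $n$ returned values can be coupled with an iid sample of size $n$ from $Q$ so that, as multisets, they differ in an expected fraction of at most $\frac54\sqrt{M/n}$ of their elements. In particular, for every measurable $f:W\to[0,1]$,*
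$$\mathbb E\,\Big|\frac1n\sum_{(x,t)\in B}f(x)-\int f\,dQ\Big|\le2\sqrt{M/n}.$$

**C.** *$\mathbb E(\hat D-D)^2\le M^2/(4n^2)+4/n$.*

Thus $K$ imputations per record give an error of at most $1/(2K)$ in part A. If records are often repeated, so that $M\ll N$, a single imputation is already accurate.

The proof compares MATCH with an ideal procedure that knows the optimal mechanism $\lambda^*$ and uses it to distribute the donors. Matchable sets form a matroid, so MATCH finds its $j$th donor no later than the ideal procedure does, for every $j$. After a rescaling of time, the waiting times of the ideal procedure have a distribution that depends only on the capacities. This is why neither $W$ nor $P$ appears in the bounds.

**Example 2** *(Example 1 continued) Take $n=N=100$. MATCH accepts 50 donors from $\{tf,tt\}$, of which at most 45 may equal $tf$. The number equal to $tt$ is $\max(5,Z)$, with $Z$ binomial$(50,0.2)$. Its mean is about $10.03$. The exact AI step gives 10, and imputation with replacement gives 14 on average.*

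**Example 3** *Let $P$ be uniform on $\{0,1\}\times\{1,\dots,M/2\}$, and take the records $\{(1,j)\}$ and $\{0,1\}\times\{j\}$ with equal weights. Then $Q=P$. For each $j$, MATCH accepts $r=2n/M$ donors, of which $\min(r/2,Z)$ equal $(0,j)$, with $Z$ binomial$(r,1/2)$. As $r\to\infty$, their expected fraction is $1/2-(1+o(1))/\sqrt{8\pi r}$. Hence $KL(P_{\bar c},Q)\sim M/(8\pi n)$, and part A is tight up to a constant.*

## 4. The Complexity of the AI Step

### 4.1 Reduction to the E Step

Run literally, Algorithm 1 may wait exponentially long for an acceptable donor. The rejected donors can be skipped, however. Call a sample from one of the distributions $\mu_i$ an *E draw*. This is the basic operation of Monte Carlo EM. We assume that membership of a point in a record can be tested, and count arithmetic operations at unit cost.

**Theorem 4** *Given $p_1,\dots,p_M$, the output of MATCH, including $\hat D$, can be simulated exactly. In expectation this takes at most $Mn$ E draws and $O(M^2n)$ membership tests and other operations.*

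A fixed accuracy therefore costs $O(N^2)$ E draws. The next example shows that this order is necessary for procedures that impute only points they have drawn.

**Example 4** *Let $U_i=\{w_0,w_i\}$ for $i=1,\dots,N$, with $P(w_0)=1/2$ and $P(w_i)=1/(2N)$. Then $Q=P$. No completion gives $w_i$ more mass than $1/N$. If the expected completed distribution is within total variation $1/4$ of $Q$, the procedure must therefore find at least $N/4$ of the points $w_1,\dots,w_N$ on average. Each E draw returns such a point with probability $1/(N+1)$. So at least $N(N+1)/4$ draws are needed on average.*

In many models conditional sampling is possible but the probabilities $p_i$ are unknown. Even their ratios cannot always be estimated from E draws, because records may be disjoint or nearly so. They turn out not to be needed.

**Theorem 5** *There is an algorithm that accesses $P$ and the records only through E draws and membership tests, and has the following property. Given $m$ and $\varepsilon\in(0,1)$, it runs in time polynomial in $N$ and $1/\varepsilon$, and returns points $Y_i\in U_i$ whose distributions $c_i$ satisfy $TV(P_c,Q)\le\varepsilon$.*

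Since the number of draws is polynomially bounded, the samplers themselves need only inverse polynomial accuracy. Conversely, for a data set with one record we have $Q=\mu_1$. Approximate sampling for the AI step and for the E step are thus polynomially equivalent.

### 4.2 Sufficient Statistics

Consider a Bayesian network on $d$ discrete variables, and data with missing values. Each table entry $\theta_l$ has an indicator $f_l$ of the corresponding configuration of a variable and its parents, and $\log P_\theta(x)=\sum_lf_l(x)\log\theta_l$. Let $Q_\theta$ be the result of the AI step at $\theta$.

For $b>0$, let $\Theta_b$ be the set of parameters with all entries at least $b$. Call $\theta\in\Theta_b$ an *$\varepsilon$-fixed point* of AIM if
$$KL(Q_\theta,P_\theta)-\min_{\theta'\in\Theta_b}KL(Q_\theta,P_{\theta'})\le\varepsilon .$$

**Corollary 6** *Consider a class of network structures for which probabilities of partial assignments are computable in polynomial time, such as a class of bounded treewidth. With probability $1-\delta$, and in expected time polynomial in the input size, $1/\varepsilon$ and $\log(1/\delta)$, one can*

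**a.** *compute all sufficient statistics $\int f_l\,dQ_\theta$, and $LL_{sat}(P_\theta)$, to within $\varepsilon$;*

**b.** *find an $\varepsilon$-fixed point of AIM in $\Theta_b$, where $b$ is part of the input.*

Approximation is essential here, even when the E step is trivial.

**Theorem 7** *Let $P$ be uniform on $\{0,1\}^d$, and let every record have at most three observed values. Computing a single-variable marginal of $Q$ is #P-hard. It remains so if an additive error of $2^{-d}/(8N)$ is allowed.*

Jaeger's conjecture is therefore correct for exact computation, unless #P functions are computable in polynomial time. It fails for the accuracies that matter statistically.

## 5. Consistency in High Dimensions

It remains to ask whether a sample of moderate size says anything about the population objective when $W$ is very large. For data with missing values, we show that a bound on the number of *observed* values per record suffices.

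Let $W=W_1\times\dots\times W_d$ be finite, with $|W_j|\ge2$. A *cylinder* is a subset of $W$ obtained by fixing the values of some variables. For $k\ge1$, let $\mathcal U_k$ be the set of cylinders that fix at most $k$ variables.

For $0<b\le\min_j1/|W_j|$, let $\mathcal P_b$ be the set of distributions with the following property: in some ordering of the variables, every value of every variable has conditional probability at least $b$, given any values of the preceding variables. This class contains all Bayesian networks with table entries at least $b$, of any structure.

**Theorem 8** *Let $m$ be any distribution on $\mathcal U_k$, and let $m^N$ be the empirical distribution of $N\ge b^{-k}$ independent draws from $m$. Then*
$$\mathbb E\sup_{P\in\mathcal P_b}\big|D(m^N,P)-D(m,P)\big|\;\le\;21\sqrt{\frac{\ell\,\log^3N}{N}},\qquad\text{where }\ \ell=\Big(\frac{2e\log N}{kb}\Big)^k .$$

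The bound does not involve $d$, although there are at least $\binom dk$ possible records and $\mathcal P_b$ can have exponentially many parameters. For fixed $k$ and $b$, the rate is $N^{-1/2}$ up to logarithms.

By Lemma 2, $D(m,P)=0$ exactly when some mechanism turns $P$ into the observed distribution $m$. The parameters with this property form the *identified set*. It may be large, but without assumptions on the mechanism no method can distinguish its members.

**Corollary 9** *For $\varepsilon,\delta\in(0,1)$ there is a sample size $N$, polynomial in $b^{-k}$, $1/\varepsilon$ and $1/\delta$, such that with probability $1-\delta$ every model $\{P_\theta\}\subseteq\mathcal P_b$ satisfies*
$$\{\theta:D(m,P_\theta)=0\}\subseteq\{\theta:D(m^N,P_\theta)\le\varepsilon\}\subseteq\{\theta:D(m,P_\theta)\le2\varepsilon\}.$$
*For any given $\theta$, MATCH estimates $D(m^N,P_\theta)$ with root mean squared error at most $\varepsilon$, using an expected number of unconditional samples from $P_\theta$ that is polynomial in the same quantities.*

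The last statement needs only forward sampling, so it holds without a restriction on treewidth.

Exponential dependence on $k$ is unavoidable. With complete data on $k$ variables of $1/b$ values each, estimating $D$ includes testing uniformity on $b^{-k}$ points. This requires $\Omega(b^{-k/2})$ samples (Paninski, 2008).

**Example 5** *The objective $\sum_im_i\log P(U_i)$ of EM has no analogue of Theorem 8. Let the variables be binary, let $k=1$ and $b<1/2$, and let $m$ be uniform on the $2d$ records with one observed value. If $N\ll\sqrt d$, then with high probability no variable is observed twice. Some product distribution in $\mathcal P_b$ then has empirical objective $\log(1-b)$, whereas every distribution has population objective at most $\log(1/2)$.*

## 6. Conclusion

The AI step is imputation without replacement from simulated donors, up to a Kullback-Leibler error of $M/(2n)$. It can consequently be carried out in polynomial time wherever the sampling step of Monte Carlo EM can, although its exact value is #P-hard. For records with few observed values, the required sample size is also independent of the state space.

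Some limitations remain. As with EM, an approximate fixed point need not be a global maximum of the likelihood. For continuous data we avoid enumerating a grid, but we do not determine the statistically best rounding of exactly observed values. Finally, our guarantees are theoretical, and the practical performance of the matching procedure has yet to be tested.

## Appendix A. Proofs

We use Pinsker's inequality $TV\le\sqrt{KL/2}$, and the marking, thinning and mapping theorems for Poisson processes (Last and Penrose, 2017, Chapter 5).

### A.1 The Optimal Completion

**Proof of Lemma 2.** Averaging a mechanism over the cells of the finite partition generated by the $U_i$ leaves every $v_i$ unchanged. So (1) is a maximization over a compact finite-dimensional set. The mechanism $\lambda_i=1_{U_i}/M$ has a finite value. Hence a maximizer exists, and all $v_i(\lambda^*)$ are positive.

Differentiating along the segment from $\lambda^*$ to any mechanism $\lambda$ gives $\sum_ia_iv_i(\lambda)\le\sum_ia_iv_i(\lambda^*)$. Choose $\lambda$ to report each $x\in\bigcup_iU_i$ as a record that attains $q(x)$. Then
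$$\int q\,dP\le\int\sum_ia_i\lambda_i^*\,dP .$$
Pointwise, $\sum_ia_i\lambda_i^*\le q\sum_i\lambda_i^*\le q$. Both inequalities are therefore equalities almost everywhere. Since $\sum_ia_i\lambda_i^*$ is the density of $Q$, this proves a.

On $\bigcup_iU_i$, the function $q$ takes finitely many positive values, and $q\ge a_i$ on $U_i$. So every completion satisfies
$$KL(P_c,P)=KL(P_c,Q)+\int\log q\,dP_c\ge KL(P_c,Q)+\sum_im_i\log a_i .$$
By a, equality holds for $c^*$. This proves b. Part c follows from $v_i(\lambda^*)\le p_i$ and $a_ip_i\le\int q\,dP=1$. ∎

### A.2 The Matching Procedure

**Lemma 10** *Let $s_1<s_2<\cdots$ be a Poisson process on $(0,\infty)$ of integer rate $r\ge1$. Then $L_r=\sum_{j\le r}(1+\log s_j)$ satisfies $0\le\mathbb EL_r\le1/2$ and $\operatorname{Var}L_r\le2r$.*

**Proof** Given $s_{r+1}$, the first $r$ points are an iid uniform sample from $(0,s_{r+1})$. Thus $L_r$ is distributed as $r\log s_{r+1}+\sum_{j\le r}(1+\log\xi_j)$, where the $\xi_j$ are uniform on $(0,1)$ and independent of each other and of $s_{r+1}$. Each $1+\log\xi_j$ has mean 0 and variance 1.

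The variable $rs_{r+1}$ has a gamma distribution of shape $r+1$. With $\psi$ the digamma function, it follows that
$$\mathbb EL_r=r\big(\psi(r+1)-\log r\big),\qquad\operatorname{Var}L_r=r^2\psi'(r+1)+r .$$
The standard bounds $0<\psi(r+1)-\log r<1/(2r)$ and $\psi'(r+1)<1/r$ finish the proof. ∎

**Proof of Theorem 3.** Donors outside $\bigcup_iU_i$ are never accepted, and we discard them.

*Rescaling.* Give each donor $z=(x,t)$, independently, the label $i$ with probability $\lambda_i^*(x)$, and put
$$s(z)=\frac{t}{n\,q(x)}.$$
The labels and the values $s(z)$ are used only in the analysis. For each label $i$, the pairs $(x,s)$ form a Poisson process, and these processes are independent. By Lemma 2a, the intensity for label $i$ is
$$\lambda_i^*(x)\,n\,q(x)\,P(dx)\,ds=n\,a_i\,\lambda_i^*(x)\,P(dx)\,ds=n_i\,c_i^*(dx)\,ds .$$
Together they have intensity $n\,Q(dx)\,ds$.

Let $S$ consist of the $n$ donors with the smallest $s$. Their values are an iid sample from $Q$. Let $B'$ contain, for each $i$, the $n_i$ donors of label $i$ with the smallest $s$. The labels show that $B'$ is matchable. For a finite set $A$ of donors, put $L(A)=\sum_{z\in A}(1+\log s(z))$. Lemma 10 gives
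$$\mathbb EL(S)\ge0,\quad\operatorname{Var}L(S)\le2n,\quad0\le\mathbb EL(B')\le\frac M2,\quad\operatorname{Var}L(B')\le2n. \tag{2}$$

*Comparison.* The matchable subsets of a finite set of donors form a transversal matroid, so all maximal ones have the same size (Edmonds and Fulkerson, 1965). At any time, the accepted donors are a maximal matchable subset of those that have arrived. Hence MATCH has accepted at least $j$ donors by the time the $j$th member of $B'$ arrives. It follows that
$$n\hat D\le\sum_{(x,t)\in B'}\Big(1+\log\frac tn\Big)=L(B')+\sum_{(x,t)\in B'}\log q(x)=L(B')+nD .$$
The last step uses that $q(x)=a_i$ almost surely for donors of label $i$.

On the other hand, $n_i$ members of $B$ are assigned to $U_i$, where $q\ge a_i$. So $n\hat D\ge L(B)+nD$. Since $S$ minimizes $L$ among sets of $n$ donors, almost surely
$$L(S)\le L(B)\le n(\hat D-D)\le L(B'). \tag{3}$$

**A.** The mean measure of $B$ on $W\times(0,\infty)$ is bounded by that of the donor process. It therefore has a density $h(x,t)\in[0,1]$ with respect to $P(dx)\,dt$. The density of $P_{\bar c}$ with respect to $P$ is $g(x)=\frac1n\int h(x,t)\,dt$. Whenever $0<g(x)<\infty$, we have for all $t$
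$$\big(h(x,t)-1_{\{t\le ng(x)\}}\big)\Big(\log\frac tn-\log g(x)\Big)\ge0 .$$
Integrating over $t$ gives
$$\int h(x,t)\log\frac tn\,dt\ge\int_0^{ng(x)}\log\frac tn\,dt=n\big(g(x)\log g(x)-g(x)\big),$$
which also holds when $g(x)=0$. The negative part of $\log(t/n)$ is integrable, so we may integrate over $x$ and obtain $\mathbb E\hat D\ge KL(P_{\bar c},P)$. By (2) and (3), $\mathbb E\hat D\le D+M/(2n)$. Lemma 2b supplies the remaining inequality.

**B.** Let $S_1$ be the set of donors with $s\le1$. Then $\mathbb E\sum_{S_1}\log s=n\int_0^1\log s\,ds=-n$. By (2) and (3), $\mathbb E\sum_B\log s\le M/2-n$. Therefore
$$\mathbb E\sum_{B\triangle S_1}|\log s|=\mathbb E\Big[\sum_B\log s-\sum_{S_1}\log s\Big]\le\frac M2 .$$

Put $w=\sqrt{M/(2n)}\le1$. Every donor satisfies $1\le|\log s|/w+(1-|\log s|/w)_+$. Sum this over $B\triangle S_1$, and extend the sum of the second term to all donors:
$$\mathbb E|B\triangle S_1|\le\frac M{2w}+n\int_{-w}^w\Big(1-\frac{|u|}w\Big)e^u\,du=\frac M{2w}+\frac{2n(\cosh w-1)}w .$$
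Since $2(\cosh w-1)\le1.1w^2$ for $w\le1$, this is at most $2.1\sqrt{Mn/2}\le\frac32\sqrt{Mn}$.

Also $\mathbb E|S\triangle S_1|=\mathbb E\big||S_1|-n\big|\le\sqrt n$. Hence
$$\mathbb E|B\setminus S|=\tfrac12\,\mathbb E|B\triangle S|\le\tfrac54\sqrt{Mn}.$$
The bound for $f$ follows, because its average over $S$ has mean $\int f\,dQ$ and standard deviation at most $1/(2\sqrt n)$.

**C.** By (3), the positive part of $n(\hat D-D)$ is at most $|L(B')|$. Since $\mathbb EL(S)\ge0$, its negative part is at most $|L(S)-\mathbb EL(S)|$. So (2) gives $n^2\,\mathbb E(\hat D-D)^2\le M^2/4+4n$. ∎

### A.3 Complexity

**Proof of Theorem 4.** Maintain an assignment of the accepted donors. Draw an arc $i\to j$ if some donor assigned to $U_i$ lies in $U_j$. Let $A$ be the set of indices from which a directed path, possibly of length zero, leads to a record with spare capacity. Put $U_A=\bigcup_{i\in A}U_i$.

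A new donor is accepted exactly when its value lies in $U_A$. If it does, we make room by moving one donor along each arc of a simple path. Conversely, suppose the enlarged set is matchable, and regard $U_i$ as $n_i$ separate slots. The symmetric difference of the old and new matchings contains an alternating path from the new donor to a previously free slot. So the value lies in $U_A$.

Rejected donors do not change the state. We therefore need only the first point of a fresh Poisson process with intensity $1_{U_A}(x)P(dx)\,dt$. Generate proposals at rate $\sum_{i\in A}p_i$. For each proposal, choose $i\in A$ with probability proportional to $p_i$ and draw $x\sim\mu_i$. Following Karp et al. (1989), keep the proposal if $i$ is the least index in $A$ with $x\in U_i$.

The kept proposals have the required intensity. Each proposal is kept with probability $P(U_A)/\sum_{i\in A}p_i\ge1/M$. An acceptance thus costs at most $M$ draws and $M^2$ membership tests in expectation.

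For each pair $(i,j)$, keep a linked list of the donors assigned to $U_i$ that lie in $U_j$. Computing $A$ by graph search and moving at most $M$ donors then take $O(M^2)$ operations. There are $n$ acceptances. ∎

**Proof of Theorem 5.** We construct a surrogate model whose conditional distributions are close to the $\mu_i$, run MATCH for it, and show that the AI step is stable under this change. We may assume that $1/\varepsilon$ is an integer. Put
$$\kappa=\varepsilon^2/128,\qquad\delta=\kappa/N,\qquad\eta=\delta/(4M).$$
For nonzero finite measures $\nu,\nu'$, the triangle inequality gives
$$TV\Big(\frac{\nu}{\nu(W)},\frac{\nu'}{\nu'(W)}\Big)\le\frac{\|\nu-\nu'\|_1}{\nu(W)}. \tag{4}$$

*The surrogate.* Let $o_{ij}=\mu_i(U_j)$. By Hoeffding's inequality, $O(\eta^{-2}\log(2M/\varepsilon))$ draws per record give estimates $\hat o_{ij}$ that are all within $\eta$ of the truth, except with probability $\varepsilon/4$. Condition on such estimates.

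By linear programming, find numbers $r_i\ge1$ with
$$|r_i\hat o_{ij}-r_j\hat o_{ji}|\le\eta(r_i+r_j)\qquad\text{for all }i,j.$$
A multiple of $(p_i)$ is a solution, because $p_io_{ij}=p_jo_{ji}$. Renumber the records so that $r_1\le\dots\le r_M$. Define
$$V_j=U_j\setminus\bigcup_{l<j}U_l,\qquad R=\sum_jr_j\,\mu_j(\,\cdot\cap V_j),\qquad\tilde P=R/R(W).$$

The sets $U_i\cap V_j$ with $j\le i$ partition $U_i$. On such a set, $R$ and $r_i\mu_i$ have the constant $P$-densities $r_j/p_j$ and $r_i/p_i$. Their $L^1$ distance there is at most
$$\Big|\frac{r_j}{p_j}-\frac{r_i}{p_i}\Big|\,P(U_i\cap U_j)=|r_jo_{ji}-r_io_{ij}|\le2\eta(r_i+r_j)\le4\eta r_i .$$
Summing over $j$ and using (4), we get
$$R(U_i)\ge(1-\delta)r_i,\qquad TV(\tilde\mu_i,\mu_i)\le\delta,\qquad\text{where }\tilde\mu_i=\tilde P(\,\cdot\mid U_i). \tag{5}$$

*Running MATCH.* Arrival times are not needed here. By the proof of Theorem 4, it suffices to sample from $\tilde P(\,\cdot\mid U_A)$. Let $l=\max A$, so that $U_A\subseteq\bigcup_{j\le l}V_j$. Choose $j\le l$ with probability proportional to $r_j$, draw $x\sim\mu_j$, and keep $x$ if it lies in $V_j\cap U_A$. A kept point has the required distribution. By (5), the success probability is at least $R(U_l)/(Mr_l)\ge1/(2M)$.

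Let $n$ be the least multiple of $N$ that is at least $4M/\varepsilon^2$. Let $Y_i$ be the value of a uniformly chosen donor assigned to $U_i$. By Theorem 3A and Pinsker's inequality, the resulting $P_c$ is within $\varepsilon/4$ of $\tilde Q$, the optimal completed distribution for $\tilde P$.

Abort the run after $8Mn/\varepsilon$ draws. By Markov's inequality this happens with probability at most $\varepsilon/4$. After an abort, or if the linear program is infeasible, return one E draw for each record.

*Stability.* Let $\lambda^*$ and $\tilde\lambda$ be optimal mechanisms for $P$ and $\tilde P$. Write $\sigma_i(\lambda)=\int\lambda_i\,d\mu_i$ and $J(\lambda)=\sum_im_i\log\sigma_i(\lambda)$, and define $\tilde\sigma_i$ and $\tilde J$ in the same way from $\tilde\mu_i$. Then $\lambda^*$ maximizes $J$, and $\tilde\lambda$ maximizes $\tilde J$.

By Lemma 2c, both $\sigma_i(\lambda^*)$ and $\tilde\sigma_i(\tilde\lambda)$ are at least $m_i\ge1/N$. By (5), $|\sigma_i-\tilde\sigma_i|\le\kappa/N$ for every mechanism. Since $\log(1-\kappa)\ge-2\kappa$,
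$$J(\tilde\lambda)\ge\tilde J(\tilde\lambda)-2\kappa\ge\tilde J(\lambda^*)-2\kappa\ge J(\lambda^*)-4\kappa .$$

Consider the completion $c_i'=\tilde\lambda_i\mu_i/\sigma_i(\tilde\lambda)$. The $P$-density of $P_{c'}$ is $g=\sum_i\tilde\lambda_ia_i'$, where $a_i'=m_i/v_i(\tilde\lambda)$. The function $u\log u$ is convex and vanishes at 0, so $g\log g\le\sum_i\tilde\lambda_ia_i'\log a_i'$. Integrating gives
$$KL(P_{c'},P)\le\sum_im_i\log a_i'=D+J(\lambda^*)-J(\tilde\lambda)\le D+4\kappa .$$
Lemma 2b and Pinsker's inequality now give $TV(P_{c'},Q)\le\sqrt{2\kappa}$.

By (4) and (5), $c_i'$ is within $2\delta N=2\kappa$ of $\tilde\lambda_i\tilde\mu_i/\tilde\sigma_i(\tilde\lambda)$, the $i$th component of the optimal completion for $\tilde P$. Hence $TV(\tilde Q,Q)\le\sqrt{2\kappa}+2\kappa\le\varepsilon/4$. The four errors add up to at most $\varepsilon$. ∎

**Proof of Corollary 6.** Inference provides the $p_i$. It also provides E draws, by sampling the missing variables one at a time. Part a follows from Theorems 3B, 3C and 4, using Markov's inequality and the median of independent runs.

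For part b, let $T$ be the number of table entries. The gain of an M step from $\theta$ to $\theta'$ is
$$KL(Q_\theta,P_\theta)-KL(Q_\theta,P_{\theta'})=\sum_l\Big(\int f_l\,dQ_\theta\Big)\log\frac{\theta_l'}{\theta_l}.$$
Nonnegative estimates $\hat f_l$ with errors at most $\varepsilon/(4T\log(1/b))$ determine this gain to within $\varepsilon/4$, uniformly over $\Theta_b$. The estimated gain is maximized in each table row by $\theta_l'=\max(b,\zeta\hat f_l)$, where $\zeta$ normalizes the row. Rows whose estimates all vanish are left unchanged.

If the estimated gain is at most $\varepsilon/2$, then $\theta$ is an $\varepsilon$-fixed point. Otherwise move to $\theta'$, for which
$$D(m,P_{\theta'})\le KL(Q_\theta,P_{\theta'})\le D(m,P_\theta)-\varepsilon/4 .$$
By Lemma 2, $0\le D\le d\log(1/b)$ on $\Theta_b$. So there are at most $4d\log(1/b)/\varepsilon$ moves, and a union bound controls the failure probability. ∎

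**Proof of Theorem 7.** Counting the independent sets of a graph is the same as counting the solutions of a monotone 2-CNF formula, and is #P-complete (Valiant, 1979). Take a graph on the vertices $1,\dots,d-1$, and let $I$ be its number of independent sets.

Use the variables $x_0,\dots,x_{d-1}$. The data consist of one blank record $U_0=W$ and, for each edge $e=uv$, the record $U_e=\{x_0=x_u=x_v=1\}$. Let $C$ be the complement of $\bigcup_eU_e$. Then $C$ contains $\{x_0=0\}$, and $P(C)=\frac12(1+2^{1-d}I)$.

Only $U_0$ meets $C$, so Lemma 2a gives $\lambda_0^*=1$ on $C$. Hence $a_0\le2/N$. By Lemma 2c, $a_e\ge8/N$ for every edge. So $q>a_0$ outside $C$, and $\lambda_0^*$ vanishes there. It follows that $a_0=1/(NP(C))$, and
$$Q(x_0=0)=\frac{a_0}2=\frac1{N(1+2^{1-d}I)} .$$
The values for consecutive integers $I\le2^{d-1}$ differ by at least $2^{-d}/(2N)$. An approximation with the stated error therefore determines $I$. ∎

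### A.4 Consistency

For $0<\beta\le b$, define a random cylinder $\rho$ as follows. Independently for each $j$, fix variable $j$ to each of its values with probability $\beta$, and leave it free with probability $1-\beta|W_j|$. Write $\Pr_\beta$ and $\mathbb E_\beta$ for this distribution.

Let $U\in\mathcal U_k$ and $F\subseteq\mathcal U_k$. We say that $U$ *survives* $\rho$ after $F$ if $\rho\cap U$ is nonempty and is contained in no member of $F$. Let $u_\beta(U\mid F)$ be the probability of this event. It does not increase when $F$ grows.

The counting step in the next lemma is the encoding argument of Lovett et al. (2021), who work with the uniform distribution. We replace their use of hypercontractivity by a comparison of two values of $\beta$. The resulting bound holds for all of $\mathcal P_b$ at once.

**Lemma 11**

**a.** *For $P\in\mathcal P_b$ and $U\in\mathcal U_k$, we have $P(U)\ge b^k$ and $P(U\setminus\bigcup F)\le u_b(U\mid F)$.*

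**b.** *For every sequence $U_1,\dots,U_r$ in $\mathcal U_k$ and every $\alpha\in(0,1]$,*
$$\sum_{i=1}^ru_b(U_i\mid U_1,\dots,U_{i-1})^\alpha\le(\alpha b)^{-k}.$$

**Proof** **a.** Draw $\rho$ with $\beta=b$, and generate $X$ in the variable ordering belonging to $P$. If $\rho$ fixes variable $j$, copy its value. Otherwise draw $x_j$ with probability
$$\frac{P(x_j\mid\text{preceding values})-b}{1-b|W_j|}.$$
Then $X\sim P$ and $X\in\rho$. With probability at least $b^k$ we have $\rho\subseteq U$, which gives the first claim. If $X\in U\setminus\bigcup F$, then $X$ witnesses that $U$ survives. This gives the second.

**b.** We first show that for every $\beta\le b$,
$$\sum_iu_\beta(U_i\mid U_1,\dots,U_{i-1})\le\beta^{-k}. \tag{6}$$
Suppose that $U_i$ survives $\rho$ after its predecessors, and put $\tau=\rho\cap U_i$. Then $i$ is the least index with $\tau\subseteq U_i$, so $\tau$ determines $i$. The cylinder $\rho$ is obtained from $\tau$ by freeing a subset $H$ of the at most $k$ variables fixed by $U_i$, and
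$$\Pr\nolimits_\beta(\rho)\le\Pr\nolimits_\beta(\tau)\,(1/\beta-1)^{|H|}.$$
Summing over $H$ gives at most $\Pr_\beta(\tau)\beta^{-k}$. Summing over $\tau$ gives (6).

Next, let $f\ge0$ be a function of $\rho$ that does not decrease when a variable is freed. We claim that
$$(\mathbb E_bf)^\alpha\le\mathbb E_{\alpha b}[f^\alpha]. \tag{7}$$
For one variable, we may assume that $f$ equals 1 at the free state. Put $y=b\sum_x(1-f(x))\in[0,1]$. Then
$$(\mathbb E_bf)^\alpha=(1-y)^\alpha\le1-\alpha y=\mathbb E_{\alpha b}f\le\mathbb E_{\alpha b}[f^\alpha].$$
For several variables, apply this to the conditional expectation of $f$ given the state of the first variable, and then use induction on the remaining variables.

Freeing a variable enlarges $\rho\cap U$ and so preserves survival. Thus (7) gives $u_b^\alpha\le u_{\alpha b}$, and (6) with $\beta=\alpha b$ finishes the proof. ∎

Fix $\alpha,\delta\in(0,1]$, and define
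$$\ell=(\alpha b)^{-k}\delta^{-\alpha},\qquad\operatorname{cl}F=\{U\in\mathcal U_k:u_b(U\mid F)\le\delta\}.$$
This closure does not depend on $P$. The next lemma encloses any family of records in the closure of a small subfamily, in the manner of the container method of Kleitman and Winston (1982).

**Lemma 12** *Every $\mathcal S\subseteq\mathcal U_k$ has a subset $F$ with $|F|\le\ell$ and $\mathcal S\subseteq\operatorname{cl}F$. For this $F$ and all $P\in\mathcal P_b$,*
$$P\big(\textstyle\bigcup\operatorname{cl}F\big)\le P\big(\bigcup\mathcal S\big)+\delta\ell .$$

**Proof** Start with $F=\emptyset$, and add members of $\mathcal S\setminus\operatorname{cl}F$ one at a time until none remain. Each addition contributes more than $\delta^\alpha$ to the sum in Lemma 11b. So $|F|\le\ell$.

Now list $F$, followed by the other members of $\operatorname{cl}F$. Each of the latter has a survival probability $u\le\delta$ after its predecessors, so that $u\le\delta^{1-\alpha}u^\alpha$. By both parts of Lemma 11, together they add at most $\delta^{1-\alpha}(\alpha b)^{-k}=\delta\ell$ to $P(\bigcup F)$. ∎

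**Proof of Theorem 8.** Take $\delta=N^{-2}$ and $\alpha=k/(2\log N)$. Since $N\ge b^{-k}\ge2^k$, we have $\alpha<1$. The resulting $\ell$ is the one in the theorem, and $\ell\ge2e$.

By Lemmas 2c and 11a, $q\le b^{-k}\le N$ for every $P\in\mathcal P_b$ and every distribution on $\mathcal U_k$. In particular, $0\le D\le\log N$. The theorem is therefore trivial if $\ell>N$, and we assume $\ell\le N$.

*An integral formula for $D$.* For $\gamma>0$, define
$$\Phi_\gamma(m,P)=\max_{\mathcal S\subseteq\mathcal U_k}\Big[m(\mathcal S)-\gamma P\big(\textstyle\bigcup\mathcal S\big)\Big].$$
Since $m(\mathcal S)\le Q(\bigcup\mathcal S)$, this is at most $\int(q-\gamma)_+\,dP$. By Lemma 2a, equality holds for $\mathcal S=\{U_i:a_i>\gamma\}$.

For $\gamma\le1$ it follows that $\Phi_\gamma-(1-\gamma)=\int(\gamma-q)_+\,dP$, which lies in $[0,\gamma]$. For every number $q\ge0$,
$$q\log q-q+1=\int_0^1\frac{(\gamma-q)_+}\gamma\,d\gamma+\int_1^\infty\frac{(q-\gamma)_+}\gamma\,d\gamma .$$
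Integrating with respect to $P$ gives
$$D(m,P)=\int_0^N\frac{\Phi_\gamma(m,P)-(1-\gamma)_+}\gamma\,d\gamma .$$

Let $\Delta$ be the supremum of $|\Phi_\gamma(m^N,P)-\Phi_\gamma(m,P)|$ over $\gamma\le N$ and $P\in\mathcal P_b$. Splitting the integral at $1/N$ yields
$$\sup_{P\in\mathcal P_b}|D(m^N,P)-D(m,P)|\le\frac1N+2\Delta\log N. \tag{8}$$

*Removing the dependence on $P$.* Let $m'$ and $m''$ be distributions on $\mathcal U_k$. The maximum defining $\Phi_\gamma(m',P)$ is attained by some $\mathcal S$ within the support of $m'$. Apply Lemma 12 to $\mathcal S$, and use $\operatorname{cl}F$ as a candidate for $\Phi_\gamma(m'',P)$. For $\gamma\le N$ this gives
$$\Phi_\gamma(m',P)-\Phi_\gamma(m'',P)\le\frac\ell N+\max_{F\subseteq\operatorname{supp}m',\ |F|\le\ell}\big|m'(\operatorname{cl}F)-m''(\operatorname{cl}F)\big|. \tag{9}$$
The right side involves neither $P$ nor $\gamma$.

*Sampling error.* We use the union bound of sample compression (Littlestone and Warmuth, 1986). A family $F$ of at most $\ell$ sampled records is specified by one of at most $(N+1)^\ell$ sets of sample positions. Given the records in these positions, $\operatorname{cl}F$ is fixed and the other records are iid. Their contribution to $m^N(\operatorname{cl}F)-m(\operatorname{cl}F)$ is centered and sub-Gaussian, with variance proxy $1/(4N)$. The selected positions contribute at most $\ell/N$. The maximal inequality for sub-Gaussian variables gives
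$$\mathbb E\max_F\big|m^N(\operatorname{cl}F)-m(\operatorname{cl}F)\big|\le e_N:=\frac\ell N+\sqrt{\frac{\log\big(2(N+1)^\ell\big)}{2N}} .$$
The same bound holds when $F$ ranges over the subsets of size at most $\ell$ of an independent sample of size $N$.

Let $\tilde m^N$ be the empirical distribution of such an independent sample. Inequality (9) for the pair $(m^N,m)$ bounds the expected supremum of $(\Phi_\gamma(m^N,P)-\Phi_\gamma(m,P))_+$ by $\ell/N+e_N$.

For the other direction, $\Phi_\gamma$ is convex in its first argument, so $\Phi_\gamma(m,P)\le\mathbb E\,\Phi_\gamma(\tilde m^N,P)$. Inequality (9) for the pair $(\tilde m^N,m^N)$ then bounds the expected supremum of $(\Phi_\gamma(m,P)-\Phi_\gamma(m^N,P))_+$ by $\ell/N+2e_N$. Altogether, $\mathbb E\Delta\le2\ell/N+3e_N$.

Put $\omega=\sqrt{\ell\log N/N}$. From $N\ge2$ and $\ell\le N$ we get $\ell/N\le1.21\,\omega$. Since $2(N+1)^\ell\le N^{3\ell}$, we also get $e_N\le2.44\,\omega$. Hence $\mathbb E\Delta\le10\,\omega$. Finally $1/N\le\omega\log N$, so (8) gives the bound $21\,\omega\log N$. ∎

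**Proof of Corollary 9.** The inequality $ey\le2e^{y/2}$, applied with $y=(\log N)/k$, gives $\ell\le(4/b)^k\sqrt N\le b^{-3k}\sqrt N$. So the bound of Theorem 8 is at most $\varepsilon\delta$ for some $N$ polynomial in $b^{-k}$, $1/\varepsilon$ and $1/\delta$. Markov's inequality gives the inclusions.

Until MATCH stops, some record has spare capacity. By Lemma 11a, each donor is therefore accepted with probability at least $b^k$, and a run uses at most $nb^{-k}$ donors in expectation. By Theorem 3C, $n=O(N/\varepsilon+1/\varepsilon^2)$ suffices. ∎
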